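# Greedy Advice Can Be Slow: A Counterexample, and Threshold Policies for Exploring Options in Order

Claude

*Autonomous unpublished manuscript*

# Abstract

A recommender that learns from its users must persuade some of them to try options of unknown value. Green [2014] asks how quickly every option can be tried, when values are independent and continuous and no user may be made worse off in expectation. His main theorem states that a greedy policy is optimal whenever the options are orderable and some optimal policy explores them in order. I show that this theorem is false for every number of options $N\ge 3$. In a Gaussian example satisfying its hypotheses, the optimal policy needs $N+1$ agents and the greedy policy needs at least $2N-1$.

I then give short proofs of replacements. If some optimal policy explores in order, then a threshold policy is optimal, with or without orderability. The greedy policy itself is optimal when $N=2$. Under Green's two hypotheses, it needs at most $2T+N-2<3T$ agents, where $T$ is the optimal number.

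# Chapter 1

## 1.1 Introduction

A service that mails its subscribers a product each month learns about a new product only by mailing it to someone. That subscriber would usually have preferred an established favorite. Still, she will stay with the service if the expected benefit of earlier experiments covers the expected cost of being the next experiment. Each trial therefore helps pay for later ones, and the service must decide which trials to run first.

Green [2014] proposes a natural answer: have each agent perform the exploration with the highest ratio of future gain to present cost. The main result of his thesis, Theorem 4.2.1 there, asserts that this greedy policy minimizes the worst-case number of agents needed to explore every option. It has two hypotheses, both defined in Chapter 2: the options are *orderable*, and some optimal policy explores them *in order*.

My aim was a simpler proof of that theorem at full strength. No such proof exists, because the theorem is false. An agent can try only one option, so the center must begin exploring early even in the realizations where exploring is least attractive. The greedy policy leaves those realizations for last.

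In Chapter 2 I define the model. In Chapter 3 I give a counterexample for every $N\ge3$. It belongs to the special case that Green singles out, in which all options but the first have the same distribution.

In Chapter 4 I prove an exact replacement. If some optimal policy explores in order, then there is an optimal policy in which each agent explores exactly when the best known value lies below a threshold. The threshold depends on the agent and on how many options are known. I do not obtain the thresholds in closed form.

In Chapter 5 I return to the greedy policy. It is optimal for two options, and within a factor of three of optimal under Green's hypotheses. Chapter 6 lists the remaining questions. None of the proofs relies on a result from the thesis.

## 1.2 Related Work

The study of this problem begins with Kremer et al. [2014], who consider two options and maximize welfare. Their optimal policy partitions the possible values of the first option into intervals, and assigns each interval to the agent who will explore the second. The two-option result in Section 5.1 is the counterpart of their result for exploration time, and I do not claim it as new. The model with many options used here, together with surplus, gain, cost and orderability, is due to Green [2014]. I know of no earlier correction to his theorem.

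Cohen and Mansour [2019] also allow many options. They show that a policy with maximal exploration rates maximizes welfare and minimizes exploration time. Their setting differs from this one in three ways: options other than the first take only two values, exploration stops once the highest possible value is found, and agents may reject a recommendation after hearing it. Bahar et al. [2020, 2025] require each agent to do as well in expectation as under a default option, and the later paper derives an index policy for stochastically ordered options. Their constraint is conditional on the center's information, whereas the constraint here is averaged over it.

The methods also have precedents. Chapter 4 uses the standard Lagrangian approach to constrained Markov decision processes, for which see Altman [1999]. Feinberg and Piunovskiy [2019] show that deterministic policies suffice in broad classes of atomless processes. The ingredient specific to this problem is the monotonicity in Lemma 4.2.1. Chapter 5 adapts the charging argument for greedy submodular maximization of Fisher et al. [1978] and the list scheduling argument of Graham [1966].

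# Chapter 2

## 2.1 Notation and Model

The $N\ge2$ options have independent, integrable values $\mathcal O_1,\dots,\mathcal O_N$, whose distributions have no atoms. Their means satisfy $\mu_1>\mu_2\ge\dots\ge\mu_N$, and $P(\mathcal O_1<\mu_2)>0$. The values are drawn once. Agents $1,2,\dots$ then arrive in turn, and each receives the option recommended by the center and reveals its value.

A *policy* chooses each recommendation from the history. Policies may randomize, although those constructed in Chapters 3 and 4 do not. A policy is *incentive compatible* (IC) if every agent's expected utility is at least $\mu_1$. It *finishes by $T$* if all values are known after agent $T$. An IC policy is *optimal* if no IC policy finishes sooner. Events of probability zero are ignored throughout.

An agent *explores* if she receives an untried option. Otherwise I assume that she *exploits*, receiving the best known option. This loses nothing, since it can only raise her utility and does not change what the center learns.

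Every IC policy gives option 1 to agent 1. Agent 2 cannot always explore, since her expected utility would then be at most $\mu_2$. So an IC policy that finishes by $T$ satisfies

$$T\ge N+1. \qquad\text{(time bound)}$$

A policy explores *in order* if, in every realization, the options are tried in the order $1,2,\dots,N$. The options are *orderable* if for every real $m$,

$$E\max(\mathcal O_2,m)\ge\dots\ge E\max(\mathcal O_N,m).\qquad\text{(orderability condition)}$$

## 2.2 Surplus, Gain and Cost

Consider a policy that explores in order. Write $M_j=\max(\mathcal O_1,\dots,\mathcal O_j)$ and $x^+=\max(x,0)$. For $1\le j<N$, call the exploration of option $j+1$ *step $j$*. This step is *available* when exactly $j$ options are known. Define

$$c_j(m)=m-\mu_{j+1},\qquad g_j(m)=E(\mathcal O_{j+1}-m)^+.$$

The *cost* of step $j$ is $c_j(M_j)$, and its *gain* is $g_j(M_j)$. The function $g_j$ is nonnegative and nonincreasing, and

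$$g_j(m)+c_j(m)=E(m-\mathcal O_{j+1})^+\ge0.\qquad\text{(gain/cost inequality)}$$

For $t\ge2$, let the *surplus* $S_t$ be the expected total gain of the steps taken before agent $t$. Let $C_t$ be the expected cost incurred by agent $t$, counting zero when she exploits.

The decision to take step $j$ is made without seeing $\mathcal O_{j+1}$, and the step raises the best known value by $(\mathcal O_{j+1}-M_j)^+$. So the best value known before agent $t$ has mean $\mu_1+S_t$, and her expected utility is $\mu_1+S_t-C_t$. The IC condition is therefore $C_t\le S_t$.

## 2.3 Greediness

Suppose the options are orderable. Call a step *free* if its cost is at most zero. The *ratio* of a step is $\infty$ if it is free, and otherwise is its gain divided by its cost.

Green's *greedy* policy explores in order. Across realizations, each agent $t\ge2$ is assigned available steps in decreasing order of ratio, until her surplus is spent or no available step remains. Among steps with zero gain, cheaper ones come first. Thus she has a cutoff $\lambda_t\in[0,\infty)$ with two properties.

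- **(G1)** She takes the available step if its ratio exceeds $\lambda_t$, and declines it if its ratio is below $\lambda_t$.
- **(G2)** Either $C_t=S_t$, or she takes every available step and $\lambda_t=0$.

The cutoff is finite because $P(\mathcal O_1<\mu_2)>0$. This event gives agent 2 a negative cost to offset, and gives later agents a surplus of at least $S_3>0$.

A greedy policy finishes in finite time. Indeed, $N-1$ agents who take every available step are enough to finish, and every other agent $t\ge3$ spends at least $S_3$ of the finite total $E\sum_j c_j(M_j)^+$.

# Chapter 3

## 3.1 Example in which Greedy is Not Optimal

Until some realization is fully explored, every agent must exploit in some unfinished realizations in order to satisfy the IC condition. If $\mu_1$ is close to the other means, she needs only a few of them. The center can then give different agents disjoint sets of realizations, so that each realization is delayed only once. The greedy policy instead delays the same realizations every time.

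**Theorem 3.1.1.** *Let $N\ge3$, let $\mathcal O_1\sim\mathcal N(\frac1{3N},1)$, and let $\mathcal O_2,\dots,\mathcal O_N\sim\mathcal N(0,1)$, all independent. The options are orderable, and there is an optimal policy that explores in order and finishes by $N+1$. No greedy policy finishes before agent $2N-1$.*

*Proof.* Orderability holds because options $2,\dots,N$ have the same distribution.

First I construct the optimal policy. Since $E(\mathcal O_1^+)>1/\sqrt{2\pi}>1/3$, the half-line $(0,\infty)$ can be partitioned into intervals $I_2,\dots,I_N$ with

$$E\big[\mathcal O_1\mathbf 1\{\mathcal O_1\in I_t\}\big]=\frac{E(\mathcal O_1^+)}{N-1}>\mu_1.$$

Let $I_{N+1}=(-\infty,0]$. For $2\le t\le N+1$, have agent $t$ exploit if $\mathcal O_1\in I_t$, and explore the next option otherwise. Exactly one of these $N$ agents exploits, so the policy finishes by $N+1$.

Exploring has expected utility zero, and exploiting yields at least $\mathcal O_1$. So the display gives the IC condition for agents $2,\dots,N$. When agent $N+1$ exploits, all values are known. Her expected utility is therefore at least

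$$P(\mathcal O_1\le0)\,E\max(\mathcal O_2,\mathcal O_3)>\frac13\cdot\frac1{\sqrt\pi}>\frac19\ge\mu_1.$$

Later agents receive $M_N\ge\mathcal O_1$. The policy is IC, and by the time bound it is optimal.

Now consider a greedy policy and an agent $t$ with $2\le t\le N$. A step is always available to her, and every step has positive ratio. If $\lambda_t=0$, she would always explore and would receive expected utility $0<\mu_1$. Hence $\lambda_2,\dots,\lambda_N$ are all positive.

Since $g_1(m)/c_1(m)\to0$ as $m\to\infty$, with positive probability the ratio of step 1 is below all of these cutoffs. On that event, agents $2,\dots,N$ all exploit. There are still $N-1$ untried options after agent $N$, so the policy cannot finish before agent $2N-1$. □

## 3.2 Where the Original Argument Fails

Green's proof relies on the following observation: if the greedy policy explores a better region after a worse one, then it reaches the better region as soon as exploring in order allows. This holds only relative to the greedy policy's own earlier choices. The proof applies it to a competing policy, which may have taken the prerequisite steps sooner.

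The intermediate conclusion, that the greedy policy always has at least the surplus of the optimal one, is also false. In the example, the optimal policy has collected every gain after agent $N+1$, while the greedy policy has positive gains outstanding.

# Chapter 4

In this chapter I show that one part of greediness can be kept. Among realizations with the same number of known options, an agent should explore where the best known value is lowest. The part that must be dropped is the use of a single cutoff ratio for all steps.

## 4.1 Introducing Threshold Policies

A *threshold policy* explores in order and is specified by numbers $V_{t,j}\in[-\infty,\infty]$. When $j<N$ options are known, agent $t\ge2$ explores if and only if $M_j\le V_{t,j}$.

Fix $T\ge N$. Let $\Pi$ be the set of all policies, IC or not, that explore in order and finish by $T$. For $2\le t\le T$, let $u_t(\pi)$ be agent $t$'s expected utility under $\pi$, minus $\mu_1$. These numbers are uniformly bounded, since every utility is at most $\sum_j|\mathcal O_j|$ in absolute value. Agents after $T$ receive $M_N$, so $\pi\in\Pi$ is IC exactly when all $u_t(\pi)\ge0$.

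**Theorem 4.1.1.** *In the model of Section 2.1, the following are equivalent.*

1. *Some policy in $\Pi$ is IC.*
2. *For all positive weights $y_2,\dots,y_T$, some $\pi\in\Pi$ has $\sum_t y_tu_t(\pi)\ge0$.*
3. *Some threshold policy in $\Pi$ is IC.*

*In particular, if an optimal policy explores in order, then a threshold policy is optimal.*

Orderability is not required. If $\mathcal O_2,\dots,\mathcal O_N$ have the same distribution, then relabeling the untried options turns any policy into one that explores in order. In that case a threshold policy is optimal with no further hypothesis.

The proof has two parts. First I show that any positively weighted sum of utilities is maximized by a threshold policy. Then I choose the weights so that every agent is satisfied.

## 4.2 Looking Ahead

To remove ties, fix $\varepsilon>0$ and give each agent a fictitious bonus of $\varepsilon$ for each option known when she arrives. Let $u_t^\varepsilon$ be $u_t$ plus her expected bonus, so that

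$$u_t+\varepsilon\le u_t^\varepsilon\le u_t+N\varepsilon.$$

Call $(t,j)$ *feasible* if $N-j\le T+1-t$. This means that agents $t,\dots,T$ are enough to finish from $j$ known options. Let $\Theta\subseteq\Pi$ consist of the threshold policies with $V_{t,j}=\infty$ whenever $(t+1,j)$ is infeasible.

**Lemma 4.2.1.** *For positive weights $y=(y_2,\dots,y_T)$, the sum $y\cdot u^\varepsilon(\pi)$ is maximized over $\Pi$ by a policy $\pi_y\in\Theta$. Every maximizer almost surely makes the same decisions as $\pi_y$.*

*Proof.* Let $W_t(j,m)$ be the largest expected weighted utility, including bonuses, of agents $t,\dots,T$, when $j$ options are known and the best has value $m$. Set $W_{T+1}(N,m)=0$, and set $W_t(j,m)=-\infty$ if $(t,j)$ is infeasible. Write $m'=\max(m,\mathcal O_{j+1})$. At feasible pairs with $t\le T$, backward induction gives

$$W_t(j,m)=y_t(m+\varepsilon j)+\max\big\{W_{t+1}(j,m),\ EW_{t+1}(j+1,m')-y_tc_j(m)\big\},$$

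where the second alternative is absent if $j=N$. For $j<N$, define the benefit of being one step further ahead:

$$B_t(j,m)=EW_t(j+1,m')-W_t(j,m).$$

For agent $t$, the advantage of exploring over exploiting is $B_{t+1}(j,m)-y_tc_j(m)$. This is $+\infty$ when the deadline forces her to explore.

For feasible $(t,j)$ with $j<N$, the recursion can be written in the two forms

$$
\begin{aligned}
W_t(j,m)&=y_t(m+\varepsilon j)+EW_{t+1}(j+1,m')-\min\{B_{t+1}(j,m),\,y_tc_j(m)\},\\
W_t(j+1,m')&=y_t(m'+\varepsilon j+\varepsilon)+W_{t+1}(j+1,m')+\big(B_{t+1}(j+1,m')-y_tc_{j+1}(m')\big)^+.
\end{aligned}
$$

Here and below, the positive-part term is absent if $j+1=N$. Take the expectation of the second line and subtract the first:

$$B_t(j,m)=y_t\big(g_j(m)+\varepsilon\big)+\min\{B_{t+1}(j,m),\,y_tc_j(m)\}+E\big(B_{t+1}(j+1,m')-y_tc_{j+1}(m')\big)^+.$$

I claim that at these pairs $B_t(j,m)>0$ for every $m$, and that the *look-ahead ratio* $R_t(j,m)=B_t(j,m)/c_j(m)$ is strictly decreasing on $m>\mu_{j+1}$. I use backward induction on $t$. Each $B_{t+1}$ on the right either is covered by the induction hypothesis or is an infinite term inside the minimum. Only the latter occurs when $t=T$.

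Positivity follows from $g_j\ge0$, $g_j+c_j\ge0$ and $\varepsilon>0$. For monotonicity, let $m>\mu_{j+1}$ and divide by $c_j(m)$:

$$R_t(j,m)=y_t\frac{g_j(m)+\varepsilon}{c_j(m)}+\min\{R_{t+1}(j,m),y_t\}+E\left[\frac{c_{j+1}(m')}{c_j(m)}\big(R_{t+1}(j+1,m')-y_t\big)^+\right].$$

The first term is strictly decreasing, and the second is nonincreasing. For the third, fix the value of $\mathcal O_{j+1}$. Then $m'$ is nondecreasing in $m$ and exceeds $\mu_{j+2}$, so the positive part is nonincreasing. Its multiplier,

$$\frac{c_{j+1}(m')}{c_j(m)}=1+\frac{\mu_{j+1}-\mu_{j+2}+(\mathcal O_{j+1}-m)^+}{m-\mu_{j+1}},$$

is positive and nonincreasing. This proves the claim.

When exploring is not forced, its advantage is therefore positive for $m\le\mu_{j+1}$. For larger $m$ it has the sign of the strictly decreasing function $R_{t+1}(j,m)-y_t$. So exploring is strictly better below some $V_{t,j}\in[\mu_{j+1},\infty]$ and strictly worse above it. These thresholds define $\pi_y$.

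A maximizer almost surely never takes a strictly worse action. Since $M_j$ has no atoms, $P(M_j=V_{t,j})=0$, and so every maximizer agrees with $\pi_y$ almost surely. □

The policy $\pi_y$ is itself greedy, but for the look-ahead ratio: agent $t$ takes a costly step when $R_{t+1}$ exceeds $y_t$. The last term in the recursion for $B_t$ is the value of making the following step available. The ordinary gain-to-cost ratio ignores both this term and the deadline.

## 4.3 Choosing the Weights

*Proof of Theorem 4.1.1.* Clearly (3) implies (1), and (1) implies (2). Assume (2).

Regard $\Theta$ as a compact set of threshold arrays with entries in $[-\infty,\infty]$. Each $u_t$ and $u_t^\varepsilon$ is continuous on $\Theta$. Indeed, if a sequence of arrays converges to $V$, its decisions eventually agree with those of $V$ in every realization where no $M_j$ equals a $V_{t,j}$. Dominated convergence then applies.

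Let $\phi(y)=\max_{\pi\in\Pi}y\cdot u^\varepsilon(\pi)$. This function is continuous because the vectors $u^\varepsilon(\pi)$ are bounded. By (2), $\phi(y)\ge\varepsilon\sum_ty_t$. Hence $\phi$ attains its minimum over $[1,\infty)^{T-1}$ at some point $y$.

Fix an agent $t$. Raise her weight by $h>0$, and let $\pi^h\in\Theta$ be the maximizer for the new weights. By the choice of $y$,

$$\phi(y)\le y\cdot u^\varepsilon(\pi^h)+h\,u_t^\varepsilon(\pi^h)\le\phi(y)+h\,u_t^\varepsilon(\pi^h).$$

So $u_t^\varepsilon(\pi^h)\ge0$, and $y\cdot u^\varepsilon(\pi^h)\to\phi(y)$ as $h\to0$. A subsequential limit of $\pi^h$ is therefore a maximizer for $y$ with $u_t^\varepsilon\ge0$. By Lemma 4.2.1, it agrees with $\pi_y$ almost surely.

Since $t$ was arbitrary, the single policy $\pi_y\in\Theta$ has $u_t^\varepsilon\ge0$, and so $u_t\ge-N\varepsilon$, for every $t$. Let $\varepsilon\to0$ and take a convergent subsequence of these policies. The limit is an IC policy in $\Theta$. □

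# Chapter 5

## 5.1 Two Options

With two options there is only one step, so no step can block another. In this case Green's conclusion is correct.

**Theorem 5.1.1.** *If $N=2$, the greedy policy is optimal.*

*Proof.* Every IC policy explores in order, so Theorem 4.1.1 gives an optimal threshold policy. After agent $t$, it has explored option 2 on a set $\{\mathcal O_1\le v_t\}$. The greedy policy ranks lower values of $\mathcal O_1$ first, so it has explored on a set $\{\mathcal O_1\le w_t\}$, with $w_t$ as large as the IC condition permits. Initially $v_1=w_1=-\infty$.

Suppose $w_{t-1}\ge v_{t-1}$. If $v_t\le w_{t-1}$, then $w_t\ge v_t$. Otherwise, consider having the greedy policy's agent $t$ explore on $(w_{t-1},v_t]$. When $\mathcal O_1\le w_{t-1}$ she receives the better of the two options. Elsewhere she receives the same option as under the optimal policy. This choice is therefore IC, and again $w_t\ge v_t$. By induction, the greedy policy finishes no later. □

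## 5.2 Many Options

Assume the options are orderable, and fix a greedy policy. The idea is to let two greedy agents answer for each agent of a competing policy.

In each realization, the costs $c_j(M_j)$ are nondecreasing in $j$. By orderability, the gains $g_j(M_j)$ are nonincreasing. In particular the free steps come first, and by (G1) a free step $j$ is taken by greedy agent $j+1$, as early as any policy could take it.

For a random set $A$ of steps, let $g(A)$ and $c(A)$ be its expected total gain and cost. Let $G_s$ be the set containing the step, if any, taken by greedy agent $s$. Throughout this section, $S_s$ is the greedy policy's surplus, which is nondecreasing in $s$.

**Lemma 5.2.1.** *Suppose that in each realization $A$ contains at most one step, and no step taken by the greedy policy before agent $s$. If $c(A)\le2S_s$, then $g(A)\le2g(G_s)$.*

*Proof.* Give step $j$ the score $g_j(M_j)-\lambda_sc_j(M_j)$. Scores are nonincreasing in $j$, so the available step has the highest score among those not yet taken. By (G1), agent $s$ collects the positive part of that score. By (G2), $\lambda_sc(G_s)=\lambda_sS_s$. Taking expectations gives

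$$\max\{0,\ g(A)-\lambda_sc(A)\}\le g(G_s)-\lambda_sS_s.$$

Hence $g(A)\le g(G_s)+\lambda_sS_s\le2g(G_s)$. □

**Theorem 5.2.2.** *Suppose the options are orderable, and some IC policy explores in order and finishes by $T$. Then every greedy policy finishes by $2T+N-2$, which is at most $3T-3$.*

*Proof.* Place the step taken by the competing policy's agent $t$ in $F_t$ if it is free, and in $A_t$ otherwise. I show by induction that

$$c(A_t)\le2S_{2t-1}\quad\text{for }2\le t\le T.\qquad\text{(budget inequality)}$$

Let $K=G_2\cup\dots\cup G_{2t-2}$, so that $g(K)=S_{2t-1}$. Since $2t-2\ge t$, the set $K$ contains $F_2,\dots,F_t$. The gain/cost inequality gives $-c(F_t)\le g(F_t)$. Combining this with the competitor's IC condition,

$$c(A_t)\le\sum_{r=2}^{t}g(F_r)+\sum_{r=2}^{t-1}g(A_r)\le g(K)+\sum_{r=2}^{t-1}g(A_r\setminus K).$$

For $r<t$, the induction hypothesis gives $c(A_r\setminus K)\le c(A_r)\le2S_{2r-1}\le2S_{2r}$. Apply Lemma 5.2.1 with $s=2r-1$ and with $s=2r$, and average:

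$$g(A_r\setminus K)\le g(G_{2r-1})+g(G_{2r}).$$

The right sides sum to at most $g(K)$, which proves the budget inequality. When $t=2$ the sum is empty, so the same argument covers the base case.

The competitor takes every step by time $T$. So the expected total cost of all steps that are not free is

$$\Gamma=\sum_{t=2}^Tc(A_t)\le S_3+S_4+\dots+S_{2T}.$$

Consider greedy agents $3,\dots,2T+N-2$. If $N-1$ of them take every available step, the policy has finished. Otherwise, by (G2), at least $2T-2$ of them spend their whole surplus. Together they spend at least $S_3+\dots+S_{2T}\ge\Gamma$ on steps of positive cost, so almost surely no such step remains. The free steps were all taken by agent $N$, and again the policy has finished.

Finally, $2T+N-2\le3T-3$ by the time bound. □

# Chapter 6

## 6.1 Future Work

Under Green's two hypotheses, Theorems 3.1.1 and 5.2.2 place the worst-case ratio of greedy to optimal finishing time, over all $N$, between 2 and 3. I do not know its exact value, or whether the additive loss is bounded by a function of $N$ alone.

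Theorem 4.1.1 reduces the search for the fastest IC policy that explores in order to a choice of finitely many thresholds, but it gives no bound on the work needed to compute them. It also leaves open Green's question of which distributions admit an optimal policy that explores in order.

# Bibliography

Eitan Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

Gal Bahar, Omer Ben-Porat, Kevin Leyton-Brown, and Moshe Tennenholtz. Fiduciary bandits. In *International Conference on Machine Learning*, 2020. arXiv:1905.07043.

Gal Bahar, Omer Ben-Porat, Kevin Leyton-Brown, and Moshe Tennenholtz. Near-linear MIR algorithms for stochastically-ordered priors, 2025. arXiv:2502.12766. Also circulated as "Efficient individually rational recommender system under stochastic order".

Lee Cohen and Yishay Mansour. Optimal algorithm for Bayesian incentive-compatible exploration. In *ACM Conference on Economics and Computation*, 2019. arXiv:1810.10304.

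Eugene A. Feinberg and Aleksey B. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM Journal on Control and Optimization*, 57(1):163–191, 2019.

Marshall L. Fisher, George L. Nemhauser, and Laurence A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8:73–87, 1978.

Ronald L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45(9):1563–1581, 1966.

Perry Green. *Good Advice Costs Nothing and it's Worth the Price: Incentive Compatible Recommendation Mechanisms for Exploring Unknown Options*. Bachelor's thesis, Harvard College, 2014.

Ilan Kremer, Yishay Mansour, and Motty Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy*, 122(5):988–1012, 2014.
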